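# Robust Efficient Frontier Analysis with Loading Ellipsoids of Different Shapes

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust mean-variance analysis with an uncertain factor loading matrix is tractable when the loadings of each asset lie in an ellipsoid and all these ellipsoids have the same shape. Kim and Boyd draw attention to this assumption in their study of the robust efficient frontier. It typically fails when the assets are fitted on different samples.

This paper determines the cost of dropping the assumption. Suppose that the factor covariance is known, that the portfolio constraints and the set of possible mean vectors are polyhedral, and that each shape matrix has condition number at most $\kappa$ relative to a given common one. Put $\Lambda=(\kappa-1)^2/\kappa$. We give a deterministic algorithm that finds the point of the robust efficient frontier at a given return level, with relative error $\epsilon$ in risk, in time $2^{O(\Lambda/\epsilon)}$ times a polynomial. Under the gap exponential time hypothesis, this exponent is optimal up to an absolute constant factor, both for every fixed $\kappa>1$ and for every sufficiently small fixed $\epsilon$. Unless P = NP, no $\kappa>1$ admits a fully polynomial approximation scheme. We also show that a single semidefinite program overestimates worst-case risk by a factor of at most $(\kappa^{1/4}+\kappa^{-1/4})/2$.

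## 1 Introduction

An investor divides a unit budget among $n$ risky assets whose returns have mean $\mu$ and covariance $\Sigma$. The portfolio $w$ must lie in a polyhedron $\mathcal W\subseteq\{w\mid \mathbf 1^Tw=1\}$. The investor knows only that $\mu\in\mathcal M$ and $\Sigma\in\mathcal S$, where $\mathcal M$ is a nonempty polytope and $\mathcal S$ is described below. Both $\mathcal W$ and $\mathcal M$ are given by linear inequalities. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\preceq$ for the semidefinite order, and $x_+$ for $\max\{x,0\}$.

### 1.1 Robust efficient frontier analysis

Following Kim and Boyd [14], we judge a portfolio by its worst-case return and risk,

$$r_{\rm wc}(w)=\min_{\mu\in\mathcal M}w^T\mu,\qquad \sigma_{\rm wc}(w)=\max_{\Sigma\in\mathcal S}\sqrt{w^T\Sigma w}.$$

Their robust efficient frontier (EF) gives the largest worst-case return available at each level of worst-case risk. We parameterize the same curve by return:

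$$\sigma^\star(r)=\min\{\sigma_{\rm wc}(w)\mid w\in\mathcal W,\ r_{\rm wc}(w)\ge r\}.\tag{1}$$

An *$\epsilon$-solution* of (1) is a feasible portfolio $w$ together with a number $\hat\sigma$ such that

$$\sigma_{\rm wc}(w)\le\hat\sigma\le(1+\epsilon)\sigma^\star(r).$$

### 1.2 Factor models with asset-specific ellipsoids

The set $\mathcal S$ consists of the matrices $VFV^T+D$. The covariance $F\succ0$ of the $k\ge2$ factors is known. The residual covariance $D$ is diagonal, and its entries range over intervals with positive endpoints; $\bar D$ denotes its largest value. The rows $v_i^T$ of $V$ range independently over the ellipsoids

$$\mathcal E_i=\{\bar v_i+Q_i^{1/2}u\mid \|u\|\le1\},\qquad Q_i\succ0.$$

We say that the model has *shape ratio at most $\kappa$* if there are $Q\succ0$ and $\rho_i>0$ with

$$\rho_iQ\preceq Q_i\preceq\kappa\rho_iQ,\qquad i=1,\dots,n.\tag{2}$$

This restricts neither the centers nor the sizes of the ellipsoids, nor the relation between $Q$ and $F$. Our bounds depend on $\kappa$ through

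$$\Lambda=\frac{(\kappa-1)^2}{\kappa}.$$

The case $\kappa=1$ is the model of Goldfarb and Iyengar [11]. It is the last of the tractable factor models in [14, §3.2], where the common shape is singled out as its distinguishing feature. That shape is the inverse Gram matrix of the factor observations in a regression. Assets with different histories, as in [18], have different Gram matrices, and so in general $\kappa>1$.

### 1.3 Summary of the paper

All data are rational. The input includes $Q$, $\kappa$, $r$ and $\epsilon\in(0,1)$, and $L$ denotes its length in bits.

#### An approximation scheme

**Theorem 1.** *For models that satisfy (2), a deterministic algorithm finds an $\epsilon$-solution of (1), or reports that (1) is infeasible, in time $2^{O(\Lambda/\epsilon)}L^{O(1)}$. The implied constants are absolute.*

Appendix A.4 contains the proof. The exponent involves neither the number of assets nor the number of factors. For $\kappa=1$ the time is polynomial in the data and $\log(1/\epsilon)$, as in the known case. It remains polynomial whenever $\Lambda/\epsilon=O(\log L)$.

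#### A matching lower bound

The gap exponential time hypothesis (Gap-ETH) [9, 15] asserts that there are constants $\eta,c_1>0$ with the following property. No algorithm with running time $O(2^{c_1N})$ distinguishes satisfiable 3-CNF formulas with $N$ clauses from those in which every assignment violates at least $\eta N$ clauses. We need it only for deterministic algorithms.

**Theorem 2.** *Let $\mathcal W$ be either the long-only simplex or the whole budget hyperplane.*

*(a) Under Gap-ETH, there are constants $c,\epsilon_0>0$ such that no deterministic algorithm finds $\epsilon$-solutions in time $2^{c\Lambda/\epsilon}L^{O(1)}$. This holds, with the same $c$, if $\kappa$ is fixed at any rational value greater than $1$. It also holds if instead $\epsilon$ is fixed at any rational value in $(0,\epsilon_0]$.*

*(b) Unless P = NP, there is no fixed rational $\kappa>1$ for which $\epsilon$-solutions can be found in time polynomial in $L$ and $1/\epsilon$.*

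*Both statements hold even if the algorithm must return only the portfolio, or only the number $\hat\sigma$.*

Appendix A.6 contains the proof. Under Gap-ETH, the two theorems fix the exponent at $\Theta((\kappa-1)^2/(\kappa\epsilon))$. It grows quadratically with a small mismatch of shapes and linearly with a large one.

#### A single semidefinite program

For moderate $\kappa$, the usual semidefinite upper bound $\bar\sigma(w)$ on worst-case risk, defined in §2.3, is already accurate.

**Theorem 3.** *If (2) holds, then for every $w$,*

$$\sigma_{\rm wc}(w)\le\bar\sigma(w)\le\frac{\kappa^{1/4}+\kappa^{-1/4}}{2}\,\sigma_{\rm wc}(w).$$

The proof is in §2.3. The factor is about $1.001$ for $\kappa=1.2$ and about $1.015$ for $\kappa=2$.

#### Outline

In §2 we relax the worst-case risk to a problem over matrices and bound the error by the second eigenvalue of the matrix. In §3 we make that eigenvalue small by branching. The hard instances are built in §4, and §5 treats a small example. Conclusions are in §6, and the longer proofs are in the appendix.

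### 1.4 Related literature review

Exact conic formulations for $\kappa=1$ are due to Goldfarb and Iyengar [11], and Kim and Boyd [14] use them to compute the robust EF. For general shapes, the standard tools are safe semidefinite approximations that are tight within a constant factor [5, Ch. 7]; see [16] for further inner and outer approximations.

If the ellipsoids may degenerate to segments, worst-case risk includes the little Grothendieck problem. Nesterov [17] approximates that problem within $\sqrt{2/\pi}$, and Briët, Regev and Saket [8] prove that doing better is NP-hard. Barvinok [4] and Yuan and Parrilo [21] obtain constant factors for the related problem of maximizing a geometric mean of quadratic forms on the sphere. Barak, Kelner and Steurer [2] give an additive approximation scheme for certain low-rank quartic forms. We know of no earlier approximation scheme, or lower bound on the running time, in terms of the shape ratio.

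Several ideas are borrowed. Conditioning a relaxation until its correlations are small is the method of [3]. The quantity $\log\det(I+R\,\mathrm{Cov})$ is the price that Eldan [10] pays, in entropy, to decompose a measure into pieces with average covariance at most $I/R$. We use it as the potential of a deterministic search on first and second moments. Our rounding uses the rank-one rotation of Sturm and Zhang [19] and the inequalities of Cassels [20] and of Bhatia and Davis [7].

Encoding constraints in a subspace follows [8, 13]. Testing whether a vector has entries of equal magnitude by comparing random pairs of coordinates is close to the uniformity test of Aaronson et al. [1].

## 2 Worst-case risk via matrix relaxation

### 2.1 The relaxation

Put $H=F^{-1}$, and let $\bar V$ be the matrix with rows $\bar v_i^T$. We have

$$\sigma_{\rm wc}(w)^2=g(w)^2+w^T\bar Dw,\qquad g(w)=\max_V\|F^{1/2}V^Tw\|.$$

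For $X\succeq0$ with $X\ne0$, define

$$g_X(w)=\frac{\sqrt{w^T\bar VX\bar V^Tw}+\sum_i|w_i|\sqrt{\operatorname{tr}Q_iX}}{\sqrt{\operatorname{tr}HX}}.$$

Since $\|F^{1/2}x\|=\max\{z^Tx\mid z^THz\le1\}$, maximizing over each row of $V$ gives

$$g(w)=\max_{z\ne0}g_{zz^T}(w).\tag{3}$$

An invertible change of the variable $z$ acts on $H$, $Q$ and all the $Q_i$ by the same congruence. In §2 and §3 we therefore take $Q=I$, so that each $Q_i$ has condition number at most $\kappa$.

### 2.2 The error of the relaxation

Let $\lambda_2(X)$ denote the second largest eigenvalue of $X$.

**Proposition 1.** *Let $X\succeq0$ and $\operatorname{tr}X=1$. Then for every $w$,*

$$g(w)\ge\max\left\{\frac{2}{\kappa^{1/4}+\kappa^{-1/4}},\ 1-18\Lambda\lambda_2(X)\right\}g_X(w).$$

Appendix A.1 contains the proof. Thus $X$ need not be close to rank one for $g_X$ to be nearly a lower bound on $g$. It may have one large eigenvalue and any number of small ones. The bound holds for all portfolios at once, which will let us use $g_X$ to generate cuts.

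### 2.3 The semidefinite bound

Define $\bar g(w)=\max_Xg_X(w)$ and $\bar\sigma(w)=(\bar g(w)^2+w^T\bar Dw)^{1/2}$. By (3) and Proposition 1,

$$g\le\bar g\le\tfrac12(\kappa^{1/4}+\kappa^{-1/4})\,g,$$

which proves Theorem 3.

To compute $\bar g$, normalize $\operatorname{tr}HX=1$ and write each square root in the numerator as $\sqrt p=\inf_{\tau>0}(\tau+p/\tau)/2$. Exchange the maximum and the infimum by the minimax theorem, and rescale the multipliers. This shows that $\bar g(w)$ is the infimum of the numbers $t$ for which some $\tau_0,\dots,\tau_n>0$ satisfy

$$\sum_{i=0}^n\tau_i\le t,\qquad \frac{\bar V^Tww^T\bar V}{\tau_0}+\sum_{i=1}^n\frac{w_i^2}{\tau_i}Q_i\preceq tH.$$

By Schur complements, this is a linear matrix inequality in $(w,\tau,t)$. Problem (1) with $\bar\sigma$ in place of $\sigma_{\rm wc}$ is therefore a semidefinite program.

## 3 Robust EF analysis via branching

By Proposition 1, it suffices to find a matrix $X$ with $g_X(w)$ large and $\lambda_2(X)=O(\epsilon/\Lambda)$. We now show how to achieve $\lambda_2(X)\le2/R$ with $2^{O(R)}$ concave maximizations.

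### 3.1 The search tree

Fix $w\ne0$, an integer $R\ge1$, a tolerance $\delta\in(0,1/4)$ and a trial value $\gamma>0$. We work on the convex set

$$\mathcal Y=\{Y=(m,X)\mid X\succeq mm^T,\ \operatorname{tr}X=1\}.$$

One may think of $m$ and $X$ as the first two moments of a random unit vector. Put $C(Y)=X-mm^T$ and

$$\Phi(Y)=\log\det(I+RC(Y))=\log\det B(Y),\qquad B(Y)=\begin{bmatrix}1&\sqrt R\,m^T\\ \sqrt R\,m&I+RX\end{bmatrix}.$$

The function $\Phi$ is concave because $B$ is affine. It satisfies $0\le\Phi\le R\operatorname{tr}C\le R$, and it vanishes at the points $(z,zz^T)$.

Let $\psi(X)=g_X(w)^2\operatorname{tr}HX$. This is concave in $X$, because $(\sum_i\sqrt{p_i})^2$ is concave in $p\ge0$. Choose a rational $h>0$ with $H\succeq hI$. Each node of the tree carries a concave *score* $S$ on $\mathcal Y$, and the score of the root is

$$S(Y)=\Phi(Y)-\frac{R+1}{\delta\gamma^2h}\left(\gamma^2\operatorname{tr}HX-\psi(X)\right)_+.\tag{4}$$

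A node with score $S$ is processed as follows.

1. Find a rational $Y=(m,X)\in\mathcal Y$ with $S(Y)\ge\max S-1/400$. Evaluate $S(Y)$ to within $1/4$, and abandon the node if the result is less than $-1/2$.
2. If $C(Y)\preceq(2/R)I$, stop the whole search and return $X$.
3. Otherwise choose a rational vector $p$ with $\|p\|\le1$ and $\nu:=p^TC(Y)p\ge1/R$, and a rational number $\ell\in[\sqrt\nu/2,\sqrt\nu]$. For $b=p^Tm\pm\ell$ and $Y'=(m',X')$, put
$$q_b(Y')=p^TX'p-2b\,p^Tm'+b^2.$$
Create one child for each of the four affine functions
$$a(Y')=\pm\frac{q_b(Y')-q_b(Y)}{\nu}.$$
The score of that child is $S-(1-a)_+$.

The search fails if it runs out of nodes.

### 3.2 Size of the tree

A child penalizes the points whose mean squared distance from $b$, measured along $p$, has not changed enough in the prescribed direction. Every unit vector escapes one of the four penalties. Yet escaping a penalty always costs a fixed amount of score.

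**Proposition 2.** *In step 3, the following hold.*

*(a) For every unit vector $z$, one of the four functions satisfies $a(z,zz^T)\ge1$.*

*(b) The maximum score of each child is at most $\max S-1/300$.*

Appendix A.2 contains the proof. Since $S\le R$ at the root, the tree has depth $O(R)$ in every dimension. Bisection on $\gamma$ then gives the following result, proved in Appendix A.3.

**Proposition 3.** *Given rational $w\ne0$, $\delta\in(0,1/4)$ and an integer $R\ge1$, one can find a rational $X\succeq0$ with*

$$\operatorname{tr}X=1,\qquad\lambda_2(X)\le2/R,\qquad g_X(w)\ge(1-2\delta)g(w),$$

*in time $2^{O(R)}$ times a polynomial in the bit length of the data.*

Propositions 1 and 3 together supply approximate cuts for problem (1), and the ellipsoid method then yields Theorem 1.

## 4 Hard instances

We start from a 3-CNF formula with $N$ clauses, and rational numbers $\eta\in(0,1]$ and $\kappa\in(1,N]$. Call the formula *$\eta$-far* if every assignment violates at least $\eta N$ clauses. The number of factors is a prime $k$ with $6N<k<12N$.

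### 4.1 The factor subspace

Introduce a real parameter $x_0$, a parameter $x_v$ for each variable $v$, and two parameters $a_C,b_C$ for each clause $C$. Give clause $C$ its own block of six coordinates, with values

$$(\ell_1,\ell_2,\ell_3,x_0,a_C,b_C).$$

Here $\ell_j$ is $x_v$ or $-x_v$ according to whether the $j$th literal of $C$ is $v$ or its negation. Require in each block that

$$\ell_1+\ell_2+\ell_3=x_0+a_C+b_C.\tag{5}$$

The remaining $k-6N$ coordinates are free. The vectors obtained in this way form a rational subspace $Z\subseteq\mathbb R^k$. Let $\Pi$ be the orthogonal projector onto $Z$.

### 4.2 The ellipsoids

Put $T=\lfloor k/(2\kappa)\rfloor$, so that $T\ge k/(4\kappa)$ and $2T<k$. Let $\Omega$ be a multiset of vectors in $\{\pm1\}^T$, closed under negation, such that the coordinates of a random element are uniform and 4-wise independent. Such a multiset of size $O(T^2)$ can be constructed in polynomial time [22].

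Identify the coordinates of $\mathbb R^k$ with the integers modulo $k$. There is one asset $i$ for each triple $(\alpha,\beta,s)$, where $\alpha\ne0$ and $\beta$ are residues and $s\in\Omega$. Form the $T$ disjoint pairs

$$j_l^+=2l\alpha+\beta,\qquad j_l^-=(2l-1)\alpha+\beta,\qquad l=1,\dots,T.$$

Let $J_i$ contain $j_l^+$ when $s_l=1$ and $j_l^-$ when $s_l=-1$. With $P_i$ the projector onto the coordinates in $J_i$, set

$$Q_i=\frac{I+(\kappa-1)P_i}{\omega},\qquad\omega=1+\frac{(\kappa-1)T}{k}\in[1,3/2].$$

These matrices satisfy (2) with $Q=I$. Write $\mathbf E_i$ for the average over these assets.

**Proposition 4.** *Let $\Delta=2^{-22}\eta^2\Lambda/N$.*

*(a) If the formula is satisfiable, some unit vector $z\in Z$ has $z^TQ_iz=1$ for every $i$.*

*(b) If the formula is $\eta$-far, every unit vector $z\in Z$ has $\mathbf E_i\sqrt{z^TQ_iz}\le1-\Delta$.*

Appendix A.5 contains the proof.

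### 4.3 The market

Add a benchmark asset $0$ with $Q_0=(1-\Delta/2)^2I$. Take all $\bar v_i=0$, and set

$$F=\Pi+\zeta I,\qquad D=\zeta I,\qquad\zeta=\frac{(\Delta/20)^2}{\kappa+1},\qquad\mathcal M=\{\mathbf 1\},\qquad r=1.$$

The market has $O(N^4)$ assets and is constructed in polynomial time. Appendix A.6 shows that a nearly efficient portfolio holds more than half of the budget in the benchmark if the formula is satisfiable, and less than half if it is $\eta$-far.

## 5 Example

The semidefinite bound is already inexact for three assets and two factors. Take $F=I$, $\bar V=0$ and $w=\mathbf 1/3$. Put $\xi=(\kappa-1)/(\kappa+1)$, and let $Q_j$ be $\operatorname{diag}(1+\xi,1-\xi)$ rotated through the angle $j\pi/3$, for $j=1,2,3$.

The three matrices average to $I$. Hence $\bar g(w)\le1$ by Jensen's inequality, with equality at $X=I/2$. On the other hand, (3) gives

$$g(w)=\max_\phi\frac13\sum_{j=1}^3\sqrt{1+\xi\cos(\phi-2\pi j/3)}.$$

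For every $\phi$, the three cosines have mean $0$ and mean square $1/2$. Therefore $g(w)<1$ for every $\kappa>1$, and

$$\bar g(w)/g(w)=1+\xi^2/16+O(\xi^3).$$

The factor in Theorem 3 is $1+\xi^2/8+O(\xi^4)$. Letting $\bar D\to0$, we see that its leading error term cannot be reduced by more than a factor of two.

## 6 Conclusions

The common-shape assumption in the factor model of [11, 14] can be relaxed at a cost of $2^{O(\Lambda/\epsilon)}$, and under Gap-ETH this exponent cannot be improved by more than a constant factor. The constants in our search are very large, so Theorem 1 is a statement about complexity. For computation with moderately different shapes, the relevant result is Theorem 3. We have not determined the best constant in the exponent or the best factor in Theorem 3.

## A Proofs

### A.1 Proof of Proposition 1

Put $\lambda=\lambda_2(X)$ and $c=\bar V^Tw$, and define

$$\theta=\sqrt{c^TXc/\operatorname{tr}HX},\qquad A_0=cc^T-\theta^2H.$$

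Then $\operatorname{tr}A_0X=0$. We first split $X$ into rank-one pieces that all satisfy $z^TA_0z=0$, so that nothing is lost in the nominal part of $g_X$. We then bound the loss in each ellipsoid.

#### A.1.1 The decomposition

Removing the top eigenvector gives $X=mm^T+C$ with $0\preceq C\preceq\lambda I$. Put

$$u=CA_0m/(m^TA_0CA_0m)^{1/2},$$

or $u=0$ if the denominator vanishes. Then $C_0=C-uu^T$ is positive semidefinite, $C_0A_0m=0$, and $\|u\|^2\le\lambda$.

Let $u_j=C_0^{1/2}e_j$, where the $e_j$ are an orthonormal eigenbasis of $C_0^{1/2}A_0C_0^{1/2}$. Then $C_0=\sum_ju_ju_j^T$. Also $u_j^TA_0m=0$, and $u_j^TA_0u_l=0$ for $j\ne l$. With independent uniform signs $s_j$, put $y=m+\sum_js_ju_j$. For every choice of signs,

$$y^TA_0y=\operatorname{tr}A_0(X-uu^T)=-u^TA_0u.$$

By continuity, there is an angle $\phi$, depending on the signs, for which $z'=y\cos\phi+u\sin\phi$ satisfies $z'^TA_0z'=0$. Put $z''=-y\sin\phi+u\cos\phi$. Since $z'z'^T+z''z''^T=yy^T+uu^T$, we also have $z''^TA_0z''=0$.

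Write $\langle f(z)\rangle=\mathbf E[f(z')+f(z'')]$. Then $\langle zz^T\rangle=X$, and every $z$ that occurs satisfies

$$|c^Tz|=\theta\sqrt{z^THz}.\tag{6}$$

We also need a second moment estimate. For any symmetric matrix $A$,

$$y^TAy-\operatorname{tr}AX=-u^TAu+2\sum_js_j\,m^TAu_j+\sum_{j\ne l}s_js_l\,u_j^TAu_l.$$

The three terms are orthogonal in $L^2$, so

$$\begin{aligned}\mathbf E(y^TAy-\operatorname{tr}AX)^2&\le(u^TAu)^2+4m^TAC_0Am+2\operatorname{tr}(C_0AC_0A)\\&\le\lambda\left(u^TA^2u+4m^TA^2m+2\operatorname{tr}A^2C_0\right)\le4\lambda\operatorname{tr}A^2X.\end{aligned}\tag{7}$$

#### A.1.2 One ellipsoid

Fix $i$ and put $B=Q_i/\operatorname{tr}Q_iX$. If $\alpha$ is the smallest eigenvalue of $B$, its spectrum lies in $[\alpha,\kappa\alpha]$. Since $\operatorname{tr}BX=\operatorname{tr}X=1$, we have $\alpha\le1\le\kappa\alpha$. Let $K\in(0,1]$ be the maximum in the statement of the proposition. We claim that

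$$\left\langle\|z\|\,\|B^{1/2}z\|\right\rangle\ge K.\tag{8}$$

For the first term of the maximum, expand

$$(\|B^{1/2}z\|-\sqrt\alpha\,\|z\|)(\sqrt{\kappa\alpha}\,\|z\|-\|B^{1/2}z\|)\ge0$$

and apply $\langle\cdot\rangle$. The left side of (8) is then at least

$$\frac{1+\alpha\sqrt\kappa}{\sqrt\alpha\,(1+\sqrt\kappa)}\ge\frac{2\kappa^{1/4}}{1+\sqrt\kappa}=\frac2{\kappa^{1/4}+\kappa^{-1/4}}.$$

For the second term, put $A=B-I$ and $d(z)=\|B^{1/2}z\|-\|z\|$. The left side of (8) equals $1-\langle d^2\rangle/2$, so it suffices to prove $\langle d^2\rangle\le36\Lambda\lambda$.

From $(\kappa\alpha I-B)(B-\alpha I)\succeq0$ and $\operatorname{tr}AX=0$ we obtain

$$\operatorname{tr}A^2X\le(\kappa\alpha-1)(1-\alpha)\le\Lambda/4.$$

Applying (7) to $A$ and to $I$ gives

$$\mathbf E(y^TAy)^2\le\Lambda\lambda,\qquad\mathbf E(\|y\|^2-1)^2\le4\lambda.$$

The spectrum of $B$ lies in $[1/\kappa,\kappa]$, so $\|B^{1/2}-I\|\le\sqrt\kappa-1\le\sqrt\Lambda$. Hence $|d(y)|\le\sqrt\Lambda\|y\|$. We also have $|d(y)|\,\|y\|\le|y^TAy|$. Therefore

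$$|d(y)|\le|d(y)|\,\|y\|+|d(y)|\,\bigl|1-\|y\|\bigr|\le|y^TAy|+\sqrt\Lambda\,\bigl|1-\|y\|^2\bigr|,$$

and so $(\mathbf E\,d(y)^2)^{1/2}\le3\sqrt{\Lambda\lambda}$.

It remains to account for the rotation. At a unit vector $z$, the gradient of $d$ is $B^{1/2}e-z$, where $e=B^{1/2}z/\|B^{1/2}z\|$. We have $\|B^{1/2}e-e\|\le\sqrt\Lambda$ and $\|e-z\|\le2\|B^{1/2}z-z\|\le2\sqrt\Lambda$. The function $d$ is even and positively homogeneous, so it is $3\sqrt\Lambda$-Lipschitz, and

$$|d(z')|\le|\cos\phi|\,|d(y)|+3\sqrt{\Lambda\lambda}\,|\sin\phi|.$$

The same holds for $z''$ with sine and cosine exchanged. It follows that

$$(d(z')^2+d(z'')^2)^{1/2}\le|d(y)|+3\sqrt{\Lambda\lambda}.$$

Thus $\langle d^2\rangle\le36\Lambda\lambda$, which completes the proof of (8).

#### A.1.3 Summing over the assets

By (3) and (6), every $z$ that occurs satisfies

$$\sum_i|w_i|\,\|Q_i^{1/2}z\|\le(g(w)-\theta)\sqrt{z^THz}.$$

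Some such $z$ is nonzero, so $g(w)\ge\theta$. Multiply by $\|z\|$ and apply $\langle\cdot\rangle$. Using (8) on the left and the Cauchy–Schwarz inequality on the right gives

$$K\sum_i|w_i|\sqrt{\operatorname{tr}Q_iX}\le(g(w)-\theta)\sqrt{\operatorname{tr}HX}.$$

This says that $g(w)\ge\theta+K(g_X(w)-\theta)$, which is at least $Kg_X(w)$. ∎

### A.2 Proof of Proposition 2

For both values of $b$, we have $q_b(Y)=\nu+\ell^2\le2\nu$.

(a) Put $t=p^T(z-m)$. Then

$$q_b(z,zz^T)-q_b(Y)=t^2-\nu\mp2\ell t.$$

The larger of the two absolute values is $|t^2-\nu|+2\ell|t|$, which is at least $|t^2-\nu|+\sqrt\nu\,|t|$. This is at least $\nu$, as one sees by treating $|t|\le\sqrt\nu$ and $|t|\ge\sqrt\nu$ separately.

(b) Fix a child and a point $Y'\in\mathcal Y$. If $a(Y')<1/2$, the child's score at $Y'$ is at most $\max S-1/2$. Suppose instead that $a(Y')\ge1/2$.

For $x=(-\sqrt R\,b,\ p)$, the identity $x^TB(\cdot)x=\|p\|^2+Rq_b(\cdot)$ holds on $\mathcal Y$. At $Y$ this quantity is at most $1+2R\nu\le3R\nu$. Between $Y$ and $Y'$ it changes by at least $R\nu/2$. Hence

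$$\frac{x^TB(Y')x}{x^TB(Y)x}\notin\left(\frac56,\frac76\right).$$

So one of the eigenvalues $\lambda_j>0$ of $B(Y)^{-1}B(Y')$ lies outside the same interval. With $Y''=(Y+Y')/2$,

$$2\Phi(Y'')-\Phi(Y)-\Phi(Y')=\sum_j\log\frac{(1+\lambda_j)^2}{4\lambda_j}\ge\log\frac{169}{168}\ge\frac1{169},$$

since every term of the sum is nonnegative.

Every score is $\Phi$ minus a convex function. Therefore

$$2\max S\ge2S(Y'')\ge S(Y)+S(Y')+\frac1{169}.$$

By step 1, $S(Y')\le\max S+1/400-1/169\le\max S-1/300$. The child's score is at most $S$, which proves (b). ∎

### A.3 Proof of Proposition 3

*Size of the tree.* A node that is not abandoned has $S(Y)\ge-1$. By Proposition 2(b), its depth is at most $300(R+1)$. The tree therefore has $2^{O(R)}$ nodes.

*Quality of the output.* Suppose that $X$ is returned. Then $X\preceq mm^T+(2/R)I$, so $\lambda_2(X)\le2/R$. Since $S(Y)\ge-1$ and $\Phi\le R$, the penalty in (4) is at most $R+1$. Hence

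$$\psi(X)\ge\gamma^2\operatorname{tr}HX-\delta\gamma^2h\ge(1-\delta)\gamma^2\operatorname{tr}HX,$$

and $g_X(w)\ge(1-\delta)\gamma$.

*Success.* Suppose that $\gamma\le g(w)$. Let $z$ be a unit maximizer in (3), and put $Y^\star=(z,zz^T)$. The root has $S(Y^\star)=0$. A node with $S(Y^\star)=0$ is not abandoned. By Proposition 2(a), it either returns a matrix or has a child with the same property. The tree is finite, so the search returns a matrix.

*Bisection.* Positive lower and upper bounds on $g(w)$ of polynomial bit length can be read from the data. Maintain a value $\gamma_-$ at which the search succeeds and a value $\gamma_+\ge g(w)$. Bisect, replacing $\gamma_-$ after a success and $\gamma_+$ after a failure, until $\gamma_+\le(1+\delta)\gamma_-$. The matrix returned at $\gamma_-$ satisfies

$$g_X(w)\ge\frac{1-\delta}{1+\delta}\,g(w)\ge(1-2\delta)g(w).$$

*Arithmetic.* Within its affine hull, $\mathcal Y$ is bounded and contains the ball of radius $1/(2k)$ about $Y_0=(0,I/k)$. Membership is an exact semidefiniteness test. On $\mathcal Y$ we have $0\le q_b\le9$, so each added penalty is at most $10R$. All scores therefore satisfy $|S|\le U$ for a known $U$ whose bit length is polynomial in that of the data and $R$. Scores can be evaluated to any number of bits in time polynomial in that number, the data length and $R$.

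For a convex body with known inner and outer balls, weak linear optimization reduces in polynomial time to weak membership [12, §4.3]. We apply this to

$$\{(Y,t)\mid Y\in\mathcal Y,\ -U-2\le t\le S(Y)\}.$$

It gives a point as close as we wish to a nearly maximizing $Y_1\in\mathcal Y$. Move this point a fraction $\tau$ of the way to $Y_0$, and round it to a grid in the affine hull, keeping the total error below $\tau/(2k)$. The result has the form $(1-\tau)Y_1+\tau Y_2$ with $Y_2\in\mathcal Y$. It is feasible, and by concavity its score is at least $S(Y_1)-2\tau U$.

Taking $\tau=1/(2000U)$ implements step 1 on one grid for the whole tree, so bit lengths do not grow with depth. In step 3, symmetric Gaussian elimination finds a rational $p$ with $p^TC(Y)p>(2/R)\|p\|^2$, which we rescale so that $1/2\le\|p\|^2\le1$. Each node thus takes time polynomial in the data length and $R$. ∎

### A.4 Proof of Theorem 1

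*Normalization.* An $LDL^T$ factorization of $Q$, with rational approximations to the square roots of the pivots, gives a rational change of coordinates after which $I\preceq Q\preceq(1+\epsilon)I$. We can then take $Q=I$ if we replace $\kappa$ by $(1+\epsilon)\kappa$. This increases $\Lambda$ by at most $\kappa\epsilon$. Since $\kappa\le\Lambda+2$, the new value of $\Lambda/\epsilon$ is at most twice the old one plus $2$.

Put $\delta=\epsilon/20$, $R=\max\{1,\lceil36\Lambda/\delta\rceil\}$ and $f=\sigma_{\rm wc}^2$.

*Cuts.* At a rational portfolio $w_t$, compute $X$ by Proposition 3. By Proposition 1, $(1-\delta)g_X\le g$ everywhere.

The function $g_X$ is a seminorm plus a weighted $\ell_1$ norm. Replace the seminorm by the absolute value of its supporting linear function at $w_t$. That function is a rational linear form times the square root of a rational number. Round this square root and the $\ell_1$ weights down, with relative error at most $\delta$, and multiply everything by $1-\delta$. We obtain a rational, convex, piecewise linear function $\hat g_t$ with

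$$0\le\hat g_t\le g,\qquad\hat g_t(w_t)\ge(1-4\delta)g(w_t).$$

The convex function $\hat f_t(w)=\hat g_t(w)^2+w^T\bar Dw$ therefore satisfies

$$\hat f_t\le f,\qquad\hat f_t(w_t)\ge(1-4\delta)^2f(w_t).\tag{9}$$

*The feasible set.* By linear programming duality, the feasible set $\mathcal P$ of (1) is a projection of a rational polyhedron of polynomial size. Linear programming tests it for emptiness, finds a point of it, and solves its separation problem.

Since $f(w)\ge w^T\bar Dw$, we may intersect $\mathcal P$ with a box of side $2^{\mathrm{poly}(L)}$ without losing the minimizer $w^\star$. We then work in the affine hull of $\mathcal P$, which linear programming also finds. If $\mathcal P$ is a single point, (9) at that point suffices. Otherwise $\mathcal P$ contains a ball of radius $2^{-\mathrm{poly}(L)}$.

The budget constraint gives $f(w^\star)\ge\min_i\bar D_{ii}/n$, and $f\le2^{\mathrm{poly}(L)}$ on $\mathcal P$. By convexity, $f\le(1+\delta)f(w^\star)$ on a copy $\mathcal P'$ of $\mathcal P$ shrunk about $w^\star$ by a factor $2^{-\mathrm{poly}(L)}$.

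*The ellipsoid method.* Run the central-cut ellipsoid method [12, §3.2]. At an infeasible center, use a hyperplane that separates it from $\mathcal P$. At a feasible center $w_t$, use a subgradient of $\hat f_t$. If this subgradient vanishes along the affine hull, then $\hat f_t(w_t)\le f(w^\star)$ and we stop.

Otherwise, after polynomially many steps the volume of the ellipsoid is less than that of $\mathcal P'$. Some point $w'\in\mathcal P'$ has then been cut off, necessarily at a feasible center $w_t$. For that center,

$$\hat f_t(w_t)\le\hat f_t(w')\le f(w')\le(1+\delta)f(w^\star).$$

Return the feasible center with the least value of $\hat f_t(w_t)$. Let $\hat\sigma$ be a rational upper approximation to $\hat f_t(w_t)^{1/2}/(1-4\delta)$, with relative error at most $\delta$. By (9),

$$\sigma_{\rm wc}(w_t)\le\hat\sigma\le\frac{(1+\delta)^{3/2}}{1-4\delta}\,\sigma^\star(r)\le(1+\epsilon)\sigma^\star(r).$$

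The total time is $2^{O(R)}L^{O(1)}=2^{O(\Lambda/\epsilon)}L^{O(1)}$. ∎

### A.5 Proof of Proposition 4

(a) Take $x_0=1$, and take $x_v=1$ or $-1$ according to a satisfying assignment. The left side of (5) is $-1$, $1$ or $3$, so (5) can be met with $a_C,b_C\in\{\pm1\}$. Thus $Z$ contains a unit vector with $z_j^2=1/k$ for every $j$. Each $J_i$ has exactly $T$ elements, so $z^TQ_iz=1$.

(b) Let $z\in Z$ be a unit vector. Put $y_j=z_j^2$ and $\chi=\sum_j|y_j-1/k|$. We first bound $\chi$ from below.

Round each parameter of the vector $\sqrt k\,z$ to its sign, breaking ties arbitrarily. This moves coordinate $j$ by $|\sqrt k\,|z_j|-1|$. Declare $v$ true if $x_v$ and $x_0$ round to the same sign.

In a violated clause, the three rounded literals are all opposite to the rounded $x_0$, so the rounded block misses (5) by at least $2$. The unrounded block satisfies (5), whose coefficient vector has squared norm $6$. The squared displacement of the block is therefore at least $2/3$. Using $|x^2-1|\ge(|x|-1)^2$, we obtain

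$$\chi\ge\frac1k\sum_j\left(\sqrt k\,|z_j|-1\right)^2\ge\frac{2\eta N}{3k}\ge\frac\eta{18}.\tag{10}$$

Now put

$$t_i=z^TQ_iz=\frac1\omega\Bigl(1+(\kappa-1)\sum_{j\in J_i}y_j\Bigr).$$

Because $k$ is prime, each pair $(j_l^+,j_l^-)$ is uniformly distributed over ordered pairs of distinct coordinates. It is also independent of $s$. Hence $\mathbf E_it_i=1$. Moreover, $e_l=y_{j_l^+}-y_{j_l^-}$ satisfies

$$\mathbf E|e_l|\ge\frac1{k^2}\sum_{j,j'}|y_j-y_{j'}|\ge\frac\chi k.$$

Let $i'$ be the asset obtained from $i$ by negating $s$. Then

$$t_i-t_{i'}=\frac{\kappa-1}{\omega}\sum_ls_le_l.$$

Fix $\alpha$ and $\beta$. By 4-wise independence, the sum has second moment $\|e\|^2$ and fourth moment at most $3\|e\|^4$. Hölder's inequality, as in [6], gives

$$\mathbf E_s\Bigl|\sum_ls_le_l\Bigr|\ge\frac{\|e\|}{\sqrt3}\ge\frac{\sum_l|e_l|}{\sqrt{3T}}.$$

Averaging over $\alpha$ and $\beta$, we find

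$$2\,\mathbf E_i|t_i-1|\ge\mathbf E_i|t_i-t_{i'}|\ge\frac{(\kappa-1)\sqrt T\,\chi}{\sqrt3\,\omega k}.$$

Since $T\ge k/(4\kappa)$ and $\omega\le3/2$, this yields $(\mathbf E_i|t_i-1|)^2\ge\Lambda\chi^2/(108k)$.

On the other hand, the Cauchy–Schwarz inequality and $\mathbf E_it_i=1$ give

$$(\mathbf E_i|t_i-1|)^2\le\mathbf E_i(\sqrt{t_i}-1)^2\;\mathbf E_i(\sqrt{t_i}+1)^2\le8\left(1-\mathbf E_i\sqrt{t_i}\right).$$

Combining these bounds with (10) and $k<12N$, we conclude that

$$1-\mathbf E_i\sqrt{t_i}\ge\frac{\Lambda\eta^2}{864\cdot324\cdot12\,N}\ge\Delta.\qquad∎$$

### A.6 Proof of Theorem 2

Consider the market of §4.3. The return constraint holds for every portfolio, and $\Delta<1$ because $\Lambda\le N$. Write $w=(w_0,w')$, and define

$$G(w')=\max_{z\in Z,\ \|z\|=1}\ \sum_{i\ge1}|w_i|\sqrt{z^TQ_iz},\qquad G^\star=\min_{\mathbf 1^Tw'=1}G(w').$$

Replacing $w'$ by its normalized vector of absolute values does not increase $G$, so the minimum is attained on the simplex. By Proposition 4, $G^\star\ge1$ if the formula is satisfiable, and $G^\star\le1-\Delta$ if it is $\eta$-far.

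The benchmark's ellipsoid is a ball, so

$$g_0(w):=\max_V\|\Pi V^Tw\|=(1-\Delta/2)|w_0|+G(w').$$

We have $\sigma_{\rm wc}\ge g_0$ everywhere. On the simplex, $\|V^Tw\|^2\le\kappa$ and $\|w\|\le1$, so

$$\sigma_{\rm wc}\le g_0+\sqrt{\zeta(\kappa+1)}=g_0+\Delta/20.$$

Put $\sigma_0=\min\{1-\Delta/2,\ G^\star\}$. For either choice of $\mathcal W$, we obtain $\sigma_0\le\sigma^\star(1)\le\sigma_0+\Delta/20<1$. If $\epsilon\le\Delta/10$, then every $\epsilon$-solution satisfies

$$g_0(w)\le\sigma_{\rm wc}(w)\le\hat\sigma<\sigma_0+\Delta/4.$$

The budget constraint and homogeneity give

$$g_0(w)\ge(1-\Delta/2)|w_0|+G^\star|1-w_0|.$$

There are two cases.

- If the formula is satisfiable, then $\sigma_0=1-\Delta/2$ and $g_0(w)\ge\sigma_0+(\Delta/2)|1-w_0|$. Hence $w_0>1/2$ and $\hat\sigma\ge1-\Delta/2$.
- If the formula is $\eta$-far, then $\sigma_0\le1-\Delta$ and $g_0(w)\ge\sigma_0+(\Delta/2)|w_0|$. Hence $w_0<1/2$ and $\hat\sigma<1-\Delta/2$.

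Either half of an $\epsilon$-solution thus distinguishes the cases, provided that

$$\epsilon\le c_0\Lambda/N,\qquad c_0=2^{-22}\eta^2/10.\tag{11}$$

(a) Take $\eta$ and $c_1$ from Gap-ETH, with $\eta$ rational. Put $c=c_0c_1/2$ and $\epsilon_0=c_0/2$.

If $\kappa>1$ is fixed, take $\epsilon=c_0\Lambda/N$. The construction applies once $N\ge\kappa$, and $\Lambda/\epsilon=N/c_0$.

If $\epsilon\le\epsilon_0$ is fixed, take $\kappa=\lceil\epsilon N/c_0\rceil+2$, which is at most $N$ for $N\ge6$. Since $\kappa-2\le\Lambda\le\kappa$, condition (11) holds and $\Lambda/\epsilon\le N/c_0+3/\epsilon$.

In both cases $L$ is polynomial in $N$. An algorithm with running time $2^{c\Lambda/\epsilon}L^{O(1)}$ would solve the gap problem in time $2^{c_1N/2}N^{O(1)}$, contrary to Gap-ETH.

(b) Every unsatisfiable formula is $\eta$-far for $\eta=1/N$. For fixed $\kappa>1$, condition (11) then allows $1/\epsilon=O(N^3)$. An algorithm that is polynomial in $L$ and $1/\epsilon$ would decide 3-SAT in polynomial time. ∎
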